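# Chi-Square Calibration of Likelihood-free Jensen–Shannon Inference on Arbitrary Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corander, Remes, Holopainen and Koski obtained confidence sets for simulator-based models by comparing a bias-corrected Jensen–Shannon divergence with a chi-square distribution. Their theory requires a fixed alphabet and large counts in every category. We remove both requirements by standardizing the contribution of each category with an exact Bernstein polynomial. For the resulting statistic we prove a Berry–Esseen bound that holds for every categorical distribution and has the best possible worst-case order. We also give an observable condition that is necessary and sufficient for the chi-square limit. With $n_o$ observations and $k$ equiprobable categories, the calibration is valid for all $k=o(n_o^2)$, whereas the coverage of the original procedure tends to zero when $n_o^{2/3}\ll k\ll n_o$. The same statistic excludes false parameter values at the minimax rate for every simulation budget.

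## 1 Introduction

Many scientific models are available only as programs that return random output for a given parameter $\theta$. Their likelihood cannot be evaluated, so inference must compare observed data with synthetic data. When the output takes $k$ possible values, both samples reduce to category frequencies, and a divergence between the frequencies measures the fit. To turn such a divergence into a confidence set, one needs a null distribution that does not involve the unknown category probabilities.

Corander et al. (2022) developed this approach for the Jensen–Shannon divergence (JSD). Let $\widehat P_{\mathbf D}$ be the empirical distribution of $n_o$ observations $\mathbf D$, and let $\widehat Q_\theta$ be that of $n$ simulated draws. They expanded the expected JSD by Voronovskaya's formula and arrived at

$$T(\theta)=8n_o\,E\big[D_{\rm JS}(\widehat P_{\mathbf D},\widehat Q_\theta)\mid \mathbf D\big]-\frac{n_o(k-1)}{n}\ \overset{d}{\approx}\ \chi^2_{k-1}. \tag{1}$$

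The derivation takes $k$ fixed and all probabilities positive. In their genetic application, 82 potential categories are merged into four. We show that some such restriction is unavoidable for $T$: approximation (1) can fail completely even when every expected count tends to infinity.

We therefore replace the asymptotic correction in (1) by an exact one, computed in each category from the pooled count. The new statistic $T^*$ is compared with $\chi^2_{K-1}$, where $K$ is the number of categories seen at least twice. Our main result, Theorem 4, determines exactly when this comparison is asymptotically valid and bounds its error in finite samples. For $n\ge n_o$ the error is at most $Cn/(n_o\sqrt K)$, with an absolute constant and no assumption on the category probabilities. Theorem 8 shows that the same statistic has minimax optimal power.

Several lines of earlier work are close to ours. Harsha et al. (2026) study chi-square thresholds for two-sample JSD tests on a fixed alphabet. Gaunt (2021) bounds the chi-square error of power divergence statistics when the null probabilities are known. For sparse two-sample problems, Plunkett and Park (2017) and Cai et al. (2023) prove normal limits for quadratic statistics under conditions on the unknown probabilities, and the latter also establish minimax optimality. Theorem 4 needs no such conditions, covers bounded and growing alphabets together, and includes a converse.

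Our construction uses classical ideas. Conditional moments for sparse tables are due to McCullagh (1986) among others, and linear corrections appear in Morris (1975), Zelterman (1987) and Farrington (1996). The statistic of Chan et al. (2014) centres each term of a two-sample Pearson statistic. Our Fourier argument starts from the conditioning formula of Bartlett (1938), as used for urn models by Holst (1979) and Mirakhmedov et al. (2014). The general bounds in the last paper involve Lyapunov ratios of the counts themselves, which are not small when a few categories carry much of the mass. Lemma 5 avoids these terms.

Concerning power, JSD is equivalent up to constants to squared Hellinger distance. The optimal Hellinger testing rates are known for a given reference distribution (Paninski, 2008; Daskalakis et al., 2018) and for equal sample sizes (Diakonikolas and Kane, 2016; Daskalakis et al., 2018). For total variation, unequal sample sizes are treated by Bhattacharya and Valiant (2015) and Diakonikolas and Kane (2016), permutation tests by Kim et al. (2022), and simulation budgets by Gerber and Polyanskiy (2022). The point of Theorem 8 is that one chi-square calibrated statistic is optimal throughout, without tuning or sample splitting.

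Section 2 fixes notation and Section 3 defines the statistic. Section 4 proves the main theorem. Section 5 treats confidence sets and compares them with those based on (1). The longer computations are in the appendices.

## 2 Categorical Samples and the Jensen–Shannon Divergence

This section introduces the counts and the divergence, and records a comparison with independent counts.

### 2.1 Notation

The data are $n_o$ i.i.d. draws from $P_o=(p_1,\dots,p_k)$, where $k\ge2$. Independently, the simulator produces $n$ i.i.d. draws from $P_\theta=(q_1,\dots,q_k)$. Repeated simulations at the same $\theta$ are pooled. Zero probabilities are allowed. We assume $n\ge n_o$; otherwise the two samples exchange roles. The null hypothesis $H_0$ is $P_o=P_\theta$.

Let $X_i$ and $Y_i$ be the observed and simulated counts of category $i$, and put

$$L=n_o+n,\quad \rho=\frac{n_o}{L}\le\frac12,\quad \bar\rho=1-\rho,\quad Z_i=X_i+Y_i,\quad \lambda_i=\rho Z_i .$$

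The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

The symmetric JSD is $D_{\rm JS}(P,Q)=\sum_i j(p_i,q_i)$, where

$$j(a,b)=\frac a2\ln\frac{2a}{a+b}+\frac b2\ln\frac{2b}{a+b}=\frac{a+b}{2}\sum_{l\ge1}\frac{1}{2l(2l-1)}\Big(\frac{a-b}{a+b}\Big)^{2l}. \tag{2}$$

The series gives the inequalities of Topsøe (2000),

$$\frac14\,\frac{(a-b)^2}{a+b}\le j(a,b)\le\frac{\ln2}{2}\,\frac{(a-b)^2}{a+b}. \tag{3}$$

### 2.2 Comparison with Independent Counts

Under $H_0$ and given $Z=(Z_i)$, the vector $(X_i)$ is multivariate hypergeometric. Equivalently, it consists of independent ${\rm Bin}(Z_i,\rho)$ variables conditioned to have sum $n_o$. This law does not depend on $P_\theta$.

**Lemma 1.** *Let $G$ be a set of categories.*

*(i) If $P_o(G)\le1/2$ and $P_\theta(G)\le1/2$, the law of $(X_i,Y_i)_{i\in G}$ is at most $C$ times the law of independent Poisson variables with means $n_op_i$ and $nq_i$.*

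*(ii) If $\sum_{i\in G}Z_i\le L/2$, the conditional null law of $(X_i)_{i\in G}$ is at most $C$ times the law of independent ${\rm Bin}(Z_i,\rho)$ variables.*

**Proof.** Each count vector consists of independent variables conditioned on their sum being equal to its mean. Let $V$ be the variance of that sum. The density in question is a point probability of the sum outside $G$, divided by the probability of the conditioning event. The sum outside $G$ is Poisson or binomial with variance at least $V/2$. By Stirling's formula the numerator is at most $C/\sqrt V$ and the denominator is at least $c/\sqrt V$. ∎

We combine this with an elementary grouping fact. Numbers in $[0,1/4]$ with total at most 2 can be divided into at most nine groups, each with total at most $1/2$.

## 3 Standardization by Bernstein Polynomials

Here we define the statistic and describe its summands for both large and small counts.

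### 3.1 The Definition

Put $u(t)=j(t/\rho,(1-t)/\bar\rho)$ for $t\in[0,1]$. By homogeneity of $j$,

$$L\,D_{\rm JS}(\widehat P_{\mathbf D},\widehat Q_\theta)=\sum_{i:Z_i>0}Z_i\,u(X_i/Z_i).$$

For an integer $z\ge2$, let $E_t$ denote expectation under $X\sim{\rm Bin}(z,t)$. The Bernstein polynomial of $u$ is ${\rm Be}_z(t)=E_t\,u(X/z)$. We subtract its tangent at $\rho$ and normalize:

$$r_z(x)=u(x/z)-{\rm Be}_z(\rho)-{\rm Be}_z'(\rho)\Big(\frac xz-\rho\Big),\qquad R_z(x)=\frac{r_z(x)}{\{E_\rho\, r_z(X)^2\}^{1/2}}.$$

Since ${\rm Be}_z'(\rho)={\rm Cov}_\rho(u(X/z),X)/(\rho\bar\rho)$, the function $r_z$ is the least squares residual of $u(X/z)$ on $1$ and $X$. It is nonzero because $u$ is strictly convex. Hence

$$E_\rho R_z(X)=0,\qquad E_\rho[XR_z(X)]=0,\qquad E_\rho R_z(X)^2=1. \tag{4}$$

Set $R_0=R_1=0$, $I=\{i:Z_i\ge2\}$ and $K=|I|$. The *standardized JSD statistic* is

$$T^*(\theta)=K+\sqrt2\,F,\qquad F=\sum_{i}R_{Z_i}(X_i).$$

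It is computed from the counts by finite binomial sums, and does not require knowledge of $k$.

**Example 2.** For $z=2$, the values of $R_2$ at $0,1,2$ are $\rho/\bar\rho$, $-1$ and $\bar\rho/\rho$. A category observed twice and never simulated thus contributes $n/n_o$ to $F$.

### 3.2 The Shape of the Summands

Write $\lambda=z\rho$, $U(x)=(x-\lambda)/\sqrt{\lambda\bar\rho}$ and $H(x)=8\lambda\bar\rho\,u(x/z)$.

**Lemma 3.** *There is an absolute constant $\Lambda\ge24$ such that the following hold for all $z\ge2$, $\rho\le1/2$ and $x\in\{0,\dots,z\}$, with $R=R_z$.*

*(i) If $\lambda>\Lambda$, then $R=\gamma_2H+\gamma_1U+\gamma_0$ with bounded coefficients. As $\lambda\to\infty$, both $H-U^2$ and $1+\sqrt2R-U^2$ tend to zero, uniformly for bounded $U$.*

*(ii) If $\lambda\le\Lambda$, then*

$$R(x)\ge \frac{c(x-1)_+}{\lambda}-C\mathbf 1_{x\ge1},\qquad |R(x)|\le C\Big(\lambda+\mathbf 1_{x\ge1}+\frac{(x-1)_+}{\lambda}\Big).$$

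*(iii) For every $\lambda$,*

$$c\,\frac{(x-\lambda)^2}{x+\lambda}-C\le R(x)\le C\Big(1+\frac{(x-\lambda)^2}{\lambda}\Big).$$

*(iv) For $t\in[0,1]$ and $\mu=zt$, we have $E_tR\ge c(\mu-\lambda)^2/(\mu+\lambda)$. In particular $R(0)\ge0$.*

The proof is in Appendix A. For a fixed positive null distribution and $n_o\to\infty$, part (i) gives

$$T^*=\frac{8n_on}{n_o+n}\,D_{\rm JS}(\widehat P_{\mathbf D},\widehat Q_\theta)+o_P(1).$$

In the setting of Corander et al. (2022), the standardization therefore reduces to a rescaling of the JSD.

## 4 The Standardized JSD Statistic and the $\chi^2$ Distribution

We now state the main theorem, give the Fourier estimate on which it rests, and prove it.

### 4.1 An Error Bound and the Exact Range of Validity

Let $w_0=|\{i:Z_i=1\}|/L$. For $K\ge2$ define the observable quantity

$$\delta(Z)=\frac1K\sum_{i\in I}\frac{1}{1+\lambda_i\sqrt K}+\frac{w_0}{\sqrt K}$$

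and the Kolmogorov distance

$${\rm Kol}(Z)=\sup_x\big|P_{H_0}(T^*\le x\mid Z)-P(\chi^2_{K-1}\le x)\big|.$$

**Theorem 4.** *(i) For every $k$, every $n\ge n_o$ and every $Z$ with $K\ge2$,*

$${\rm Kol}(Z)\le C\Big(\delta(Z)+\frac1{\sqrt K}\Big)\le \frac{3C\,n}{n_o\sqrt K}.$$

*(ii) Along any sequence of alphabets, sample sizes $n\ge n_o$ and pooled counts with $K\ge2$,*

$${\rm Kol}(Z)\to0\quad\text{if and only if}\quad\delta(Z)\to0 .$$

For bounded $K$, the condition says that $\lambda_i\to\infty$ for all $i\in I$ and that singletons are negligible. For growing $K$, it only requires that most $\lambda_i$ be large compared with $K^{-1/2}$.

The proof uses the joint characteristic function

$$\phi_z(a,y)=E_\rho\exp\{\mathrm iaR_z(X)+\mathrm iy(X-\lambda)\}.$$

The next lemma, proved in Appendix B, says that it nearly factorizes, with an error that decays in $y$.

**Lemma 5.** *There are absolute constants $a_0\in(0,1]$ and $C_1$ with the following property. For $z\ge2$, $|a|\le a_0$ and $|y|\le\pi$, put*

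$$v=\lambda y^2,\qquad \omega=a^2\min\{1,|a|(1+1/\lambda)\},\qquad g=e^{-a^2/2+C_1\omega}(1+v/40)^{-2}.$$

*Then $|\phi_z(a,y)|\le g$ and $|\phi_z(a,0)\phi_z(0,y)|\le g$. Moreover,*

$$|\phi_z(a,0)-e^{-a^2/2}|\le C\omega,$$

$$|\phi_z(a,y)-\phi_z(a,0)\phi_z(0,y)|\le C\big(|a|v+\sqrt{|a|v\omega}\big)g .$$

### 4.2 Proof of Theorem 4

**Removing the conditioning.** Fix $t$ such that $a=t/\sqrt K$ satisfies $|a|\le a_0$. Write $\phi_i=\phi_{Z_i}$, and let $v_i,\omega_i$ be the corresponding quantities in Lemma 5. Put

$$\psi(t)=E_{H_0}[e^{\mathrm iaF}\mid Z],\qquad \psi_0(t)=\prod_{i\in I}\phi_i(a,0),\qquad \Omega=\sum_{i\in I}\omega_i\le t^2 .$$

Since $\sum_i\lambda_i=n_o$, Fourier inversion gives

$$\psi(t)-\psi_0(t)=\frac{\int_{-\pi}^{\pi}\big[\prod_i\phi_i(a,y)-\prod_i\phi_i(a,0)\phi_i(0,y)\big]\,dy}{2\pi\,P({\rm Bin}(L,\rho)=n_o)} .$$

The denominator is at least $c/\sqrt{n_o}$. A singleton contributes the same factor to both products, of modulus at most $e^{-v_i/10}\le(1+v_i/40)^{-2}$.

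Set $s=y\sqrt{n_o}$. Then $\sum_iv_i=s^2$ and $\prod_i(1+v_i/40)\ge1+s^2/40$. Telescoping the difference of products, and applying Lemma 5 and the Cauchy–Schwarz inequality, bounds the integrand by

$$C\big(|a|s^2+|s|\sqrt{|a|\Omega}\big)\,e^{-t^2/2+C_1\Omega}\,(1+s^2/40)^{-2}.$$

This is integrable in $s$, so

$$|\psi(t)-\psi_0(t)|\le C\big(|a|+\sqrt{|a|\Omega}\big)e^{-t^2/2+C_1\Omega}. \tag{5}$$

A second telescoping, using Lemma 5 at $y=0$, gives

$$|\psi_0(t)-e^{-t^2/2}|\le C\Omega\, e^{-t^2/2+C_1\Omega}. \tag{6}$$

**Part (i).** Let

$$\eta=\frac1K\sum_{i\in I}\min\Big\{1,\frac{1+1/\lambda_i}{\sqrt K}\Big\}.$$

Then $K^{-1/2}\le\eta\le2\delta+K^{-1/2}$ and $\Omega\le\eta t^2\max(1,|t|)$. Put $c_1=\min\{a_0,1/(4C_1)\}$. We may assume $\eta\le c_1$, since otherwise the first inequality is trivial.

For $|t|\le c_1/\eta$ we have $|a|\le a_0$ and $C_1\Omega\le t^2/4$. Equations (5) and (6) then yield

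$$|\psi(t)-e^{-t^2/2}|\le C\eta(|t|+|t|^3)e^{-t^2/4}.$$

By Esseen's smoothing inequality (Feller, 1971, Ch. XVI), the Kolmogorov distance from $F/\sqrt K$ to $N(0,1)$ is at most

$$C\int_{|t|\le c_1/\eta}\frac{|\psi(t)-e^{-t^2/2}|}{|t|}\,dt+C\eta\le C\eta .$$

Now $F/\sqrt K=(T^*-K)/\sqrt{2K}$. By the classical Berry–Esseen theorem, $(\chi^2_{K-1}-K)/\sqrt{2K}$ is within $C/\sqrt K$ of $N(0,1)$. This proves the first inequality. The second follows from $\lambda_i\ge2\rho\ge n_o/n$ for $i\in I$.

**Part (ii) when $K\to\infty$.** By a subsequence argument, it suffices to treat this case and the case of constant $K$. Here sufficiency follows from (i).

Conversely, suppose ${\rm Kol}(Z)\to0$. Then $\psi(t)\to e^{-t^2/2}$, and (5) shows that $\psi_0$ has the same limit. The function $\psi_0$ is the characteristic function of a sum of $K$ independent centred variables, each of variance $1/K$. By Feller's converse to the Lindeberg theorem,

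$$\frac1K\sum_{i\in I}E_\rho\big[R_{Z_i}^2\mathbf 1\{|R_{Z_i}|>\epsilon\sqrt K\}\big]\to0\quad\text{for every }\epsilon>0 .$$

Fix $A>0$ and suppose $\lambda_i\le A/\sqrt K$. For large $K$, Lemma 3(ii) gives $R_{Z_i}(2)\ge c/\lambda_i\ge c\sqrt K/A$. The value 2 has binomial probability at least $c\lambda_i^2$. Each such category therefore contributes at least $c/K$ to the display when $\epsilon<c/A$. So the proportion of these categories tends to zero for every $A$, and $\delta\to0$.

**Part (ii) when $K$ is constant.** Pass to a subsequence along which $w_0$ and the weights $w_i=Z_i/L$ converge, and each $\lambda_i$ converges in $[0,\infty]$, for $i\in I$. Let $w_0^*$ be the limit of $w_0$. Let $J$ be the number of categories with $\lambda_i\to\infty$, and call the other categories of $I$ bounded. Then $\delta\to0$ means that $J=K$ and $w_0^*=0$.

The counts of the bounded categories form a tight integer vector. If $J=0$, then $T^*$ has an atom of mass bounded away from zero, so ${\rm Kol}(Z)\not\to0$.

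Let $J\ge1$. Then $n_o\to\infty$, and bounded categories have $w_i=\lambda_i/n_o\to0$. For the other $J$ categories, the variables $U_i=(X_i-\lambda_i)/\sqrt{\lambda_i\bar\rho}$ have covariance matrix

$$\frac{L}{L-1}\big({\rm Id}-\sqrt w\sqrt w^{\,\top}\big).$$

A sum sampled without replacement is asymptotically normal when its largest centred score is negligible relative to its standard deviation (Hájek, 1960). This applies to every linear combination of the $U_i$ with positive limiting variance. Hence $(U_i)$ has a Gaussian limit. The eigenvalues of its covariance are $w_0^*$ and $J-1$ ones.

Conditioning on fixed values of the bounded counts changes each remaining mean by $O(1)$, and leaves this limit unchanged. By Lemma 3(i), along a further subsequence,

$$T^*\ \Rightarrow\ \chi^2_{J-1}+w_0^*\chi^2_1+S,$$

with independent terms. Here $S$ is the limit of $\sum(1+\sqrt2R_{Z_i}(X_i))$ over the bounded categories. It is discrete, because these counts are tight and, by Lemma 3(iii), $R_{Z_i}(x)$ stays bounded at every $x$ of positive limiting probability.

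If $J=K$, then $S=0$, and the limit is $\chi^2_{K-1}$ exactly when $w_0^*=0$. Suppose that $J<K$ and that the limit is $\chi^2_{K-1}$. Then

$$Ee^{\mathrm itS}=(1-2\mathrm iw_0^*t)^{1/2}(1-2\mathrm it)^{-(K-J)/2}.$$

For a discrete law, $\limsup_{t\to\infty}|Ee^{\mathrm itS}|=1$. This forces $K-J=1$ and $w_0^*=1$, and hence $S=0$. But the single bounded category has $X_i=0$ with probability bounded away from zero, and $R_{Z_i}(0)\ge0$. Thus $P(S\ge1)>0$, a contradiction. ∎

**Example 6 (The order is sharp).** Suppose that every $Z_i$ equals 2. Since $\sum_iX_i$ is fixed, Example 2 shows that $T^*$ lies on a lattice of span $\sqrt2/(\rho\bar\rho)\asymp n/n_o$. The density of $\chi^2_{K-1}$ is at least $c/\sqrt K$ on $[K,K+\sqrt K]$. Considering a gap of the lattice in this interval gives

$${\rm Kol}(Z)\ge c\min\Big\{1,\frac{n}{n_o\sqrt K}\Big\}.$$

## 5 Confidence Sets for $\theta$ by Test Inversion

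We consider two tests. The *chi-square test* rejects when $T^*$ exceeds the $(1-\alpha)$-quantile of $\chi^2_{\max(K-1,1)}$. The *conditional test* rejects when the upper tail probability of $T^*$ under the hypergeometric law is at most $\alpha$. The second test has level at most $\alpha$ in every finite sample, and needs no further simulator runs. In either case, the values of $\theta$ that are not rejected form the confidence set.

### 5.1 Coverage

Put $q_{\min}=\min_iq_i$ and $k_{\rm eff}=\sum_i\min\{1,(nq_i)^2\}$.

**Corollary 7.** *If $P_o=P_\theta$, the probability that the chi-square confidence set contains $\theta$ differs from $1-\alpha$ by at most*

$$C\min\Big\{\frac{n}{n_o\sqrt{k_{\rm eff}}},\ \frac1{\sqrt k}\Big(1+\frac1{n_oq_{\min}}\Big)\Big\}.$$

*The coverage also tends to $1-\alpha$ whenever $n_oq_{\min}\sqrt k\to\infty$, for bounded or unbounded $k$ and any $n\ge n_o$. For the uniform distribution this condition is $k=o(n_o^2)$.*

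**Proof.** We have $EK\ge ck_{\rm eff}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so ${\rm Var}\,K\le EK$. Hence $P(K<EK/2)\le C/k_{\rm eff}$, and averaging Theorem 4(i) gives the first bound.

If $nq_{\min}\le1$, then $k_{\rm eff}\ge k(nq_{\min})^2$, and the first bound implies the second. Otherwise $k_{\rm eff}=k$. The second bound then follows from Theorem 4(i) together with

$$\delta\le K^{-3/2}\sum_{i\in I}\lambda_i^{-1}+K^{-1/2},\qquad E\frac{\mathbf 1_{Z_i\ge2}}{\lambda_i}\le\frac2\rho\,E\frac1{Z_i+1}\le\frac{2}{n_oq_i}.$$

The second bound proves the limit when $k\to\infty$. For bounded $k$, all $\lambda_i\to\infty$ in probability, and Theorem 4(ii) applies. ∎

### 5.2 Exclusion of False Parameter Values

Let

$$\kappa=\min(k,n),\qquad \varepsilon_*=\frac{\sqrt k}{n_o}+\Big(\frac{k\sqrt\kappa}{n_on}\Big)^{1/2}.$$

**Theorem 8.** *Let $\alpha,\beta\in(0,1)$.*

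*(i) Both tests reject with probability at least $1-\beta$ whenever $D_{\rm JS}(P_o,P_\theta)\ge C(\alpha^{-1}+\beta^{-1})\varepsilon_*$.*

*(ii) Suppose $\alpha+\beta<1$. There is $c_{\alpha,\beta}>0$ such that every test based on the two samples, with level $\alpha$ for all $P_o=P_\theta$, has power below $1-\beta$ at some pair with $D_{\rm JS}(P_o,P_\theta)\ge c_{\alpha,\beta}\min(1,\varepsilon_*)$.*

Part (ii) adapts known constructions and is proved in Appendix D. For part (i), the difficulty is that $R_z$ can have a very large variance under the alternative. We replace it by a smaller function, constructed in Appendix C.

**Lemma 9.** *For $z\ge2$, $t\in[0,1]$ and $\tau\in(0,1]$, put*

$$\nu(z,t)=\frac{z^2(t-\rho)^2(1+z\rho)}{(\tau+z\rho)(1+z\rho+zt)} .$$

*There is a function $\widetilde R\le R_z$ with $E_t\widetilde R\ge c\,\nu(z,t)$ and ${\rm Var}_t\widetilde R\le C(1+\tau^{-1}E_t\widetilde R)$.*

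**Proof of Theorem 8(i).** We first bound the critical values. Under the conditional null law, each of the at most three categories with $Z_i>L/4$ has $E|R_{Z_i}|\le C$, by Lemma 3(iii). Grouping the others and using Lemma 1(ii) and (4) gives $E[|F|\mid Z]\le C\sqrt K$. Also $K\le\kappa$. By the inequalities of Markov and Chebyshev, both tests reject as soon as

$$F\ge C\sqrt\kappa/\alpha . \tag{7}$$

Now consider the alternative, discarding categories with $p_i+q_i=0$. Put

$$\tau=\kappa^{-1/2},\qquad h=\frac{\tau+\rho}{n_o},\qquad \sigma_i=\frac{n_o(p_i-q_i)^2}{p_i+q_i+h}.$$

Let each of the at most seven categories with $p_i+q_i>1/4$ form its own group. Divide the others into at most nine groups with $\sum_G(p_i+q_i)\le1/2$. Write $F_G=\sum_{i\in G}R_{Z_i}(X_i)$. We claim that every group satisfies

$$P\Big(F_G\le c\sum_{i\in G}\sigma_i-x\sqrt\kappa\Big)\le \frac Cx,\qquad x\ge1. \tag{8}$$

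Suppose first that $p_i+q_i>1/4$. We have $X_i-\lambda_i=n_o\bar\rho(X_i/n_o-Y_i/n)$ and $X_i+\lambda_i\le2n_o$. Lemma 3(iii) gives

$$R_{Z_i}(X_i)\ge cn_o(X_i/n_o-Y_i/n)^2-C,$$

and this also holds when $Z_i\le1$. The difference in parentheses has mean $p_i-q_i$ and variance at most $1/(2n_o)$. Since $\sigma_i\le4n_o(p_i-q_i)^2$, Markov's inequality proves (8).

For the other groups, Lemma 1(i) lets us take the counts to be independent Poisson variables. Then $Z_i$ is Poisson with mean $s_i=n_op_i+nq_i$. Given $Z$, the $X_i$ are independent ${\rm Bin}(Z_i,t_i)$, where $t_i=n_op_i/s_i$.

Apply Lemma 9 to the $K_G$ categories of $G$ with $Z_i\ge2$. Let $M$ be the sum of the conditional means of the functions $\widetilde R$. Chebyshev's inequality gives

$$P\big(F_G\le M/2-x\sqrt\kappa\mid Z\big)\le C\,\frac{K_G+M\sqrt\kappa}{(M/2+x\sqrt\kappa)^2}\le C\Big(\frac{K_G}{x^2\kappa}+\frac1x\Big). \tag{9}$$

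Here $EK_G\le\sum_i\min(1,s_i/2)\le\kappa$.

It remains to bound $M$ from below. The function $\nu(z,t)$ increases in real $z$. Hence $M\ge c\sum_GW_i$, where

$$W_i=\nu(z_i,t_i)\mathbf 1\{Z_i\ge z_i\},\qquad z_i=\max(2,s_i/2).$$

Poisson tail bounds give $z_i^2P(Z_i\ge z_i)\ge cs_i^2$ and $z_i^2P(Z_i<z_i)\le C$. Since $\nu(z_i,t_i)\le z_i^2/\tau$, it follows that ${\rm Var}\,W_i\le C\sqrt\kappa\,EW_i$. Next,

$$\frac{1+z_i\rho}{(\tau+z_i\rho)(1+z_i\rho+z_it_i)}\ge\frac{c}{\tau+\rho+n_o(p_i+q_i)} .$$

This is immediate for $z_i=2$. Otherwise the left side is at least $1/(\tau+z_i\rho+z_it_i)$, and $s_i(\rho+t_i)\le2n_o(p_i+q_i)$.

As $s_i(t_i-\rho)=n_o\bar\rho(p_i-q_i)$, we obtain $EW_i\ge c\sigma_i$. Another application of Chebyshev's inequality gives

$$P\Big(\sum_GW_i\le\tfrac12\sum_GEW_i-x\sqrt\kappa\Big)\le \frac Cx .$$

Together with (9), this proves (8).

Finally, let $\Gamma=\sum_i(p_i-q_i)^2/(p_i+q_i)$. By (3), $\Gamma\ge D_{\rm JS}(P_o,P_\theta)$. The Cauchy–Schwarz inequality gives

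$$\sum_i\sigma_i\ge \frac{n_o\Gamma^2}{\Gamma+kh},$$

and $kh\sqrt\kappa/n_o\le\varepsilon_*^2$. Thus $\Gamma\ge A\varepsilon_*$ with $A\ge1$ implies $\sum_i\sigma_i\ge A\sqrt\kappa/2$. Apply (8) to all groups with $x=C/\beta$. If $A$ is a large enough multiple of $\alpha^{-1}+\beta^{-1}$, then (7) holds with probability at least $1-\beta$. ∎

### 5.3 The Unstandardized Statistic

Neither Corollary 7 nor Theorem 8(i) holds for the statistic $T$ of (1), even if the expectation in its definition is known exactly.

**Proposition 10.** *Let $n\ge n_o$.*

*(i) If $P_o=P_\theta$ is uniform, $k/n_o^{2/3}\to\infty$ and $k/n_o\to0$, then the coverage of the confidence set based on (1) tends to zero.*

*(ii) For all sufficiently large $k$ and all $n_o\ge k$, there are positive distributions with $D_{\rm JS}(P_o,P_\theta)\ge ck/n_o$ that have the following property. Every test that rejects for large $T$, and has level at most $1/2$ under $P_\theta$, has power at most $1/n_o$ under $P_o$.*

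The proof is in Appendix E. In comparison with the separation $k/n_o$ in (ii), the rate $\varepsilon_*$ always lies between $\sqrt k/n_o$ and $2k^{3/4}/n_o$.

## 6 Discussion and conclusions

Standardizing each category extends chi-square inference with the JSD from fixed alphabets to arbitrary finite ones. Rare categories need not be merged, and the usual rule on minimum expected counts is replaced by the observable condition that $\delta(Z)$ be small. When it is not small, the conditional test remains valid and has the same power guarantee.

For equiprobable categories, the range $k=o(n_o^2)$ is the whole range in which any test can detect all alternatives at a vanishing divergence. Within this range, Theorem 8 shows that about $\sqrt k$ simulated data sets of the observed size suffice for the best worst-case rate.

We have not optimized the constants or carried out numerical experiments. For bounded $K$, Theorem 4 characterizes convergence but gives no rate. All results assume independent draws, so they do not cover the overdispersed simulators that Corander et al. (2022) handle with an effective sample size.

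## Appendix A. Proof of Lemma 3

Let $f(s)=u(s/z)$ for $s\in[0,z]$. Then $f(\lambda)=f'(\lambda)=0$, and

$$f''(s)=\frac{z}{2s(z-s)\{\lambda+(1-2\rho)s\}}. \tag{10}$$

The factor in braces lies between $\max(\lambda,s/2)$ and $\lambda+s$. Hence

$$\frac1{2s(s+\lambda)}\le f''(s)\le\frac1{s^2}+\frac1{s(z-s)}. \tag{11}$$

With $\Delta$ the forward difference, $\Delta^2f(y)=\int(1-|s-y-1|)_+f''(s)\,ds$. In particular, $d(y):=\Delta^2R(y)>0$ for $0\le y\le z-2$.

The polynomial $m(t)=E_tR$ satisfies $m(\rho)=m'(\rho)=0$ by (4), and

$$m''(t)=z(z-1)E\,d(X''),\qquad X''\sim{\rm Bin}(z-2,t). \tag{12}$$

Thus $m\ge0$, and $R(0)=m(0)\ge0$.

**Large $\lambda$.** Put $H_1(x)=(x-\lambda)^2/(x+\lambda)$. By (3), $H\asymp H_1\le U^2$. By (10), $H''(\lambda)=2/(\lambda\bar\rho)$ and

$$|H^{(l)}(s)|\le C\lambda^{1-l}\quad\text{for }|s-\lambda|\le\lambda/2,\ l=2,3,4. \tag{13}$$

So $H-U^2\to0$ uniformly for bounded $U$ as $\lambda\to\infty$. In this limit $U(X)$ is asymptotically standard normal with bounded moments of every order, uniformly in $\rho$. Therefore $EH\to1$, $E[HU]\to0$ and ${\rm Var}\,H\to2$.

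Since $R$ is the normalized residual of $H$ on $1$ and $U$, we get $(\gamma_2,\gamma_1,\gamma_0)\to(1,0,-1)/\sqrt2$. This proves (i) and the upper bound in (iii) for large $\lambda$.

Next, $|x-\lambda|\le\sqrt{2\lambda H_1}+H_1$, so $|U|\le C(1+H_1)$. Because $\gamma_1\to0$, the lower bound in (iii) holds for $\lambda>\Lambda$ if $\Lambda$ is large enough. Fix such a $\Lambda\ge24$, for which also $\gamma_2\ge1/2$.

**Small $\lambda$.** Let $\lambda\le\Lambda$. From (11), $\Delta^2f(0)\ge c$ and

$$\sum_{y\ge1}\Delta^2f(y)\le\int_1^z\min(1,z-s)\Big(\frac1{s^2}+\frac1{s(z-s)}\Big)ds\le2 .$$

It follows that

$$0\le f(x)-f(0)-x\Delta f(0)\le C\Delta^2f(0)\,(x-1)_+.$$

As $E(X-1)_+^2\le\lambda^2$, the residual has $L^2$ norm $\|r_z\|\le C\lambda\Delta^2f(0)$.

Conversely, each of the values $0,1,2$ has probability at least $c\lambda^2$. So $\Delta^2f(0)=\Delta^2r_z(0)\le C\|r_z\|/\lambda$. We conclude that

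$$d(0)\ge c/\lambda,\qquad \sum_yd(y)\le C/\lambda .$$

Let $X'\sim{\rm Bin}(z-1,\rho)$. The identity $m'(\rho)=0$ says that $E\Delta R(X')=0$. Hence

$$\Delta R(x)=\sum_{y<x}d(y)P(X'\le y)-\sum_{y\ge x}d(y)P(X'>y).$$

The first sum vanishes for $x=0$ and lies in $[c/\lambda,C/\lambda]$ for $x\ge1$. The second is at most

$$\frac C\lambda E(X'-x)_+\le\frac C\lambda E\binom{X'}{x+1}\le\frac{C\lambda^x}{(x+1)!},$$

which has a bounded sum over $x$. Therefore

$$\frac{c(x-1)_+}{\lambda}-C\mathbf 1_{x\ge1}\le R(x)-R(0)\le\frac{C(x-1)_+}{\lambda}.$$

Taking expectations gives $R(0)\le C\lambda$, and (ii) follows. Part (iii) for $\lambda\le\Lambda$ follows from (ii), using $H_1\le x+\lambda$ and $(x-1)_+\le2(x-\lambda)^2+2\lambda^2$.

**Part (iv).** For $t\le3\rho/2$, the expectation in (12) is at least $c/\lambda$. When $\lambda\le\Lambda$, this follows from $d(0)\ge c/\lambda$ and $P(X''=0)\ge e^{-3\Lambda}$. When $\lambda>\Lambda$, inequality (11) gives $d(y)\ge c/\lambda$ for $y\le3\lambda$, and $P(X''\le3\lambda)\ge1/2$.

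Thus $m''\ge cz^2/\lambda$ on $[0,3\rho/2]$, and $m''\ge0$ elsewhere. Integrating twice from $\rho$ gives $m(t)\ge c(\mu-\lambda)^2/\lambda$ for $\mu\le3\lambda/2$, and $m(t)\ge c(\mu-\lambda)$ otherwise. ∎

## Appendix B. Proof of Lemma 5

We use the moment bounds

$$E|R|^3\le C(1+1/\lambda),\qquad E[|R|(X-\lambda)^2]\le C\lambda,$$

$$E[R^2|X-\lambda|]\le C\sqrt{1+\lambda},\qquad E[|R|^{3/2}|X-\lambda|]\le C\sqrt\lambda .$$

For $\lambda>\Lambda$ they follow from $|R|\le C(1+U^2)$. For $\lambda\le\Lambda$ they follow from Lemma 3(ii) and $E[X^3\mathbf 1_{X\ge l}]\le C\lambda^l$ for $l=1,2$.

Let $|a|\le1$ and write $\phi=\phi_z$. Taylor's formula and (4) give $|\phi(a,0)-e^{-a^2/2}|\le C\omega$. Also $|\phi(0,y)|\le e^{-\lambda\bar\rho(1-\cos y)}\le e^{-v/10}$. Hence, for large $C_1$,

$$|\phi(a,0)\phi(0,y)|\le e^{-a^2/2+C\omega-v/10}\le g. \tag{14}$$

Put $D=\phi(a,y)-\phi(a,0)\phi(0,y)$ and $B=y(X-\lambda)$. Let ${\rm Cov}$ denote the bilinear covariance. Since ${\rm Cov}(R,B)=0$,

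$$D={\rm Cov}(e^{\mathrm iaR}-1-\mathrm iaR,\ \mathrm iB)+{\rm Cov}(e^{\mathrm iaR}-1,\ e^{\mathrm iB}-1-\mathrm iB).$$

Using $|e^{\mathrm ix}-1-\mathrm ix|\le\min(x^2,|x|^{3/2})$ and the moment bounds, we get

$$|D|\le C|y|\min\big\{a^2\sqrt{1+\lambda},\,|a|^{3/2}\sqrt\lambda\big\}+C|a|v= C\big(\sqrt{|a|v\omega}+|a|v\big). \tag{15}$$

**The case $v\le\pi^2\Lambda$.** Here $g\ge c$, so (15) is the required bound on $D$. The middle expression in (14) is also bounded below, and $|D|\le C(|a|v+\omega)$. Therefore

$$|\phi(a,y)|\le\exp\{-a^2/2-v/10+C|a|v+C\omega\}.$$

This is at most $g$ if $a_0$ is small and $C_1$ is large.

**The case $v>\pi^2\Lambda$.** Now $\lambda>\Lambda$. Let $b_z$ be the ${\rm Bin}(z,\rho)$ mass function. Put $V(x)=b_z(x)(e^{\mathrm iaR(x)}-1)$, extended by zero to all integers. We claim that

$$\sum_x|\Delta^4V(x)|\le C|a|\lambda^{-2}. \tag{16}$$

On $[\lambda/2,3\lambda/2]$, Lemma 3(i) and (13) give $|R^{(l)}|\le C(1+U^2)\lambda^{-l/2}$ for $0\le l\le4$. So the $l$-th derivative of $e^{\mathrm iaR}-1$ is at most $C|a|(1+U^2)^4\lambda^{-l/2}$ in modulus there. Moreover,

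$$\sum_x(1+U(x)^2)^4\,|\Delta^lb_z(x)|\le C\lambda^{-l/2},\qquad 0\le l\le4 .$$

To see this, write $b_z$ as a convolution of four binomial mass functions of nearly equal sizes. Apply one difference to each of $l$ factors, and use

$$b_m(x-1)-b_m(x)=b_{m+1}(x)\,\frac{x-(m+1)\rho}{(m+1)\rho\bar\rho}$$

together with the boundedness of the standardized binomial moments.

The discrete Leibniz rule now bounds the terms of (16) with $[x,x+4]\subset[\lambda/2,3\lambda/2]$. The remaining terms sum to at most

$$16|a|\,E\big[|R|\mathbf 1\{|X-\lambda|\ge\lambda/3\}\big]\le C|a|e^{-c\lambda}.$$

This proves (16).

Four summations by parts give $|\sum_xV(x)e^{\mathrm iyx}|\le C|a|v^{-2}$. Since $|\phi(a,0)-1|\le|a|$, we obtain

$$|D|\le C|a|v^{-2}+|a|e^{-v/10}\le C|a|(1+v/40)^{-2}\le C|a|vg .$$

Finally,

$$|\phi(a,y)|\le e^{-v/10}+|D|\le\big(e^{-\pi^2\Lambda/20}+C|a|\big)(1+v/40)^{-2},$$

which is at most $g$ if $a_0$ is small. ∎

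## Appendix C. Proof of Lemma 9

Write $\mu=zt$ and $\nu=\nu(z,t)$.

**The case $\lambda\le\Lambda$.** Here $\nu\le C(\mu-\lambda)^2/\{(\tau+\lambda)(1+\mu)\}$. Let $c_0,C_0$ be the constants in the lower bound of Lemma 3(ii), and put $A=\max(1,12C_0/c_0)$.

If $\mu\le A\lambda$, take $\widetilde R=R$. Its mean is at least $c\nu$ by Lemma 3(iv). By Lemma 3(ii), $E_tR^2\le C(1+\mu^2/\lambda^2)\le C$.

If $\mu>A\lambda$, take

$$\widetilde R(x)=\gamma(x-1)_+-C_0\mathbf 1_{x\ge1},\qquad \gamma=\max\Big\{\frac{12C_0}{\mu},\frac{c_0}{\lambda+\tau}\Big\}\le\frac{c_0}\lambda .$$

Then $\widetilde R\le R$. The Cauchy–Schwarz inequality gives

$$E_t(X-1)_+\ge\frac{\{E_tX(X-1)\}^2}{E_tX^2(X-1)}\ge\frac{\mu^2}{2\mu+4}.$$

Consequently $P(X\ge1)\le\min(1,\mu)\le(6/\mu)E_t(X-1)_+$, and

$$E_t\widetilde R\ge\tfrac\gamma2E_t(X-1)_+\ge c\gamma\min(\mu,\mu^2)\ge c\nu .$$

The variance is at most $2\gamma^2\min(\mu,\mu^2)+2C_0^2$. This is bounded if $\gamma=12C_0/\mu$. Otherwise $\gamma\le c_0/\tau$, and it is at most $C(1+\tau^{-1}E_t\widetilde R)$.

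**The case $\lambda>\Lambda$.** Put $\nu_0=(\mu-\lambda)^2/(\mu+\lambda)$, so that $\nu\le2\nu_0$. Let $\mathcal E=\{x:|x-\mu|\le|\mu-\lambda|/2\}$. On this set $(x-\lambda)^2/(x+\lambda)\ge\nu_0/6$. Lemma 3(iii) therefore gives

$$R\ge c\nu_0\mathbf 1_{\mathcal E}-C.$$

By Chebyshev's inequality, $P(X\notin\mathcal E)\le4/\nu_0$. If $\nu_0$ exceeds a large absolute constant, take the right side as $\widetilde R$. Its mean is at least $c\nu_0/2$ and its variance is at most $C\nu_0$.

Otherwise $|\mu-\lambda|\le C\sqrt\lambda$, and we take $\widetilde R=R$. Parts (iii) and (iv) of Lemma 3 give $E_tR^2\le C$ and $E_tR\ge c\nu_0$. ∎

## Appendix D. Proof of Theorem 8(ii)

Let $\varepsilon_1$ and $\varepsilon_2$ be the two terms of $\varepsilon_*$. Let $\zeta\in(0,1)$ be small, depending only on $\alpha$ and $\beta$.

**The first term.** We use the construction of Paninski (2008). Let $P_\theta$ be uniform on $\ell=\lfloor k/2\rfloor$ pairs of categories. Let $P_o$ give each pair the probabilities $(1+\epsilon)/(2\ell)$ and $(1-\epsilon)/(2\ell)$, in an independent random order. Take $\epsilon^2=\zeta\min(1,\varepsilon_1)$. By (3), $D_{\rm JS}(P_o,P_\theta)\ge\epsilon^2/12$.

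The chi-square divergence of the mixture law of the data from the null law is at most

$$\cosh(n_o\epsilon^2/\ell)^\ell-1\le e^{3\zeta^2/2}-1.$$

For small $\zeta$, the total variation distance is below $1-\alpha-\beta$. This proves the bound with $\varepsilon_1$ in place of $\varepsilon_*$.

**The second term.** We may now assume that $\varepsilon_2^2/\varepsilon_1^2=n_o\sqrt\kappa/n$ exceeds a large constant $B=B(\alpha,\beta)$. Then $\kappa$ and $n_o$ exceed $B$ as well. Following Diakonikolas and Kane (2016), we hide the perturbed categories among categories with probability of order $1/n$. Put

$$\ell=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad a=\frac{\kappa}{2k},\qquad\gamma=\frac{n_o}{n},\qquad v=\frac{\zeta n}{k}\min(1,\varepsilon_2).$$

The assumption implies $v\le\zeta$.

We assign weights and normalize them to obtain $P_o$ and $P_\theta$. One category has weight 1 under both. Each of $\ell$ further pairs is independently declared a *decoy* with probability $a$. In units of $1/(2n)$, the weights of a pair are as follows.

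- A decoy has weights $(1,1)$ under both distributions.
- Any other pair has simulator weights $(v,v)$. Its data weights are $(v,v)$ under the null. Under the alternative they are $(2v,0)$ or $(0,2v)$, with equal probabilities.

With probability at least $1-C/B$ there are at most $\kappa/3$ decoys. The total weight then lies in $[1,2]$, and at least $k/7$ pairs are not decoys. On this event the alternative satisfies

$$D_{\rm JS}(P_o,P_\theta)\ge \frac k7\,j\Big(0,\frac v{4n}\Big)\ge c\zeta\min(1,\varepsilon_2).$$

Observe independent Poisson counts, with means $2n_o$ times the data weights and $2n$ times the simulator weights. With probability at least $1-C/B$ their totals reach $n_o$ and $n$. Random subsampling then produces the two i.i.d. samples. It therefore suffices to show that the two Poisson mixtures are close.

For one pair, let $\Pi$ be the law of the four counts of a decoy. Let $\Pi_0$ and $\Pi_1$ be the null and alternative laws of a pair that is not a decoy. Poisson mass functions satisfy

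$$\sum_x\frac{{\rm Poi}_b(x)\,{\rm Poi}_{b'}(x)}{{\rm Poi}_r(x)}=e^{(b-r)(b'-r)/r}.$$

Hence the chi-square divergence for one pair is at most

$$\frac1a\sum\frac{(\Pi_1-\Pi_0)^2}{\Pi}=\frac1a\,e^{2(1+\gamma)(1-v)^2}\{\cosh(2\gamma v^2)-1\}\le\frac{C\gamma^2v^4}{a}.$$

We have $\ell/a\le k^2/\kappa$ and $\gamma^2v^4\le\zeta^4\kappa/k^2$. The divergence for all pairs is thus at most $e^{C\zeta^4}-1$. Taking $\zeta$ small and $B$ large completes the proof. ∎

## Appendix E. Proof of Proposition 10

**Part (i).** Put $\lambda=n_o/k\to\infty$ and $\gamma=n_o/n\le1$. Then $8n_oD_{\rm JS}(\widehat P_{\mathbf D},\widehat Q_\theta)=\sum_i8j(X_i,\gamma Y_i)$.

Let $X$ and $Y$ be independent Poisson variables with means $\lambda$ and $\lambda/\gamma$. Write $X=\lambda(1+\xi)$ and $\gamma Y=\lambda(1+\xi')$. With $d=\xi-\xi'$ and $s=(\xi+\xi')/2$, equation (2) gives

$$8j(1+\xi,1+\xi')=d^2(1-s+s^2)+\frac{d^4}{24}+O(|\xi|^5+|\xi'|^5).$$

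The remainder bound holds for all $\xi,\xi'\ge-1$, because $j$ grows at most linearly. Up to errors $O(\lambda^{-3})$,

$$Ed^2=\frac{1+\gamma}\lambda,\qquad Ed^2s=\frac{1+\gamma^2}{2\lambda^2},$$

$$Ed^2s^2=\frac{(1+\gamma)^2+2(1-\gamma)^2}{4\lambda^2},\qquad Ed^4=\frac{3(1+\gamma)^2}{\lambda^2}.$$

Therefore

$$\bar m:=E\,8j(X,\gamma Y)=1+\gamma+\frac{3-2\gamma+3\gamma^2}{8\lambda}+O(\lambda^{-3/2}).$$

The coefficient of $1/\lambda$ is at least $1/3$.

By (3), $j(X,\gamma Y)\le C(\sqrt X-\sqrt{\gamma Y})^2\le C\lambda(\xi^2+\xi'^2)$, which has a bounded second moment. Grouping and Lemma 1(i) now give $E(8n_oD_{\rm JS}-k\bar m)^2\le Ck$ for the multinomial samples. By Jensen's inequality, the same bound holds when $D_{\rm JS}$ is replaced by its conditional expectation given $\mathbf D$. Thus

$$T\ge k+\Big(\frac13+o(1)\Big)\frac{k^2}{n_o}+O_P(\sqrt k).$$

The critical value is $k+O(\sqrt k)$, and $k^2/n_o\gg\sqrt k$. So the test rejects with probability tending to one.

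**Part (ii).** Fix a small absolute constant $b>0$. Let $P_\theta$ give probability $b/n_o$ to each of the categories $2,\dots,k$. Their total mass is $\epsilon=b(k-1)/n_o\le b$. Let $P_o$ spread mass $n_o^{-2}$ evenly over these categories. Both distributions put the remaining mass on category 1. For large $k$,

$$D_{\rm JS}(P_o,P_\theta)\ge j(n_o^{-2},\epsilon)\ge c\epsilon.$$

Let $\mathbf D_1$ be the data set that lies entirely in category 1. It has probability at least $1-1/n_o$ under $P_o$. If $\hat\epsilon$ is the simulated frequency of the other categories, then (3) gives

$$E\,D_{\rm JS}(\widehat P_{\mathbf D_1},\widehat Q_\theta)\le\frac{\ln2}2E(\hat\epsilon+\hat\epsilon^2)\le\frac{\ln2}{2}\,\epsilon\,(1+b+1/n). \tag{17}$$

Now draw $\mathbf D$ from $P_\theta$, and let $N$ be the number of occupied categories among $2,\dots,k$. Then $(k-1)(1-e^{-b})\le EN\le(k-1)b$ and ${\rm Var}\,N\le EN$. By convexity of the JSD, and because $j(x,b)$ increases for $x\ge b$,

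$$n_oE[D_{\rm JS}(\widehat P_{\mathbf D},\widehat Q_\theta)\mid\mathbf D]\ge n_oD_{\rm JS}(\widehat P_{\mathbf D},P_\theta)\ge(k-1-N)\frac{b\ln2}{2}+N\,j(1,b).$$

As $b\to0$, $j(1,b)\to(\ln2)/2$. For small $b$, the conditional expectation is therefore at least $\frac34\epsilon\ln2$ with probability tending to one as $k\to\infty$. This exceeds the bound (17).

A test that rejects for large $T$ and rejects $\mathbf D_1$ would thus have level above $1/2$ for large $k$. So it accepts $\mathbf D_1$, and its power under $P_o$ is at most $1/n_o$. ∎
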